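\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\RQ}[2]{\medskip\noindent\textbf{RQ#1.} \textit{#2}\medskip}

\title{On Ring-Free Hedonic Games:\\ Pareto Optimality and Stability beyond the Common Ranking Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caskurlu and Kizilkaya proved that every hedonic game with the common ranking property has a partition that is Pareto optimal, core stable and individually stable. We weaken the hypothesis of this theorem and strengthen its conclusion. We assume only that the game is \emph{ring-free}: the strict preferences of the agents form no cycle of individually rational coalitions. We prove that such a game has a \emph{veto stable} partition, that is, an individually rational partition such that every individually rational alternative that benefits some agent makes an existing coalition worse off in the Pareto sense. Veto stability implies Pareto optimality and strong individual stability, and hence core and individual stability.

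The result is sharp in two senses. First, any pattern of gains and losses without an idle part that can be avoided by a Pareto optimal and core stable partition in every ring-free game is avoided by all veto stable partitions. Second, any shortest ring can be embedded in a game in which no other coalition lies on a ring and no partition is both Pareto optimal and individually stable. Nevertheless, Pareto optimality and strong individual stability remain compatible when every tier of coalitions that contains a ring is a normal hypergraph, and they are compatible in every hedonic game up to a tight additive error, the largest strength of a ring. For ring-free games given by coalition lists, we compute in polynomial time a strongly individually stable partition, and also a veto stable one if the listed coalitions have at most two members.
\end{abstract}

\section{Introduction}
\label{sec:intro}

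In a \emph{hedonic game}, finitely many agents split into coalitions, and each agent cares only about who is in her own coalition \cite{bj}. One would like the resulting partition to be efficient and to resist deviations by both groups and single agents. In general these demands cannot be met, so one looks for conditions under which they can.

A classical condition comes from partnerships. If partners share their profit equally, then all members of a coalition have the same utility, and we obtain a \emph{hedonic game with common ranking property} (HGCRP). Farrell and Scotchmer \cite{fs} showed that these games have core stable partitions. Suksompong \cite{suk} showed that individual stability can be required as well. Caskurlu and Kizilkaya \cite[Theorem~1]{ck} proved that Pareto optimality, core stability and individual stability can be achieved together; they credit Elkind for the part on individual stability. Nash stability can be added when the common utility is monotone and submodular \cite{cko}.

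The common ranking property is fragile. It can fail as soon as the pay of one partner is capped, since she is then indifferent between coalitions that her partners rank strictly (Example~\ref{ex:cap}). What survives is the absence of \emph{rings}, that is, of cyclic sequences of coalitions in which each coalition is strictly preferred to the previous one by a common member. Pycia \cite{pycia}, Gallo and Inarra \cite{gi}, and Alcalde-Unzu et al.\ \cite{agim} use conditions of this kind to identify sharing rules that guarantee core stability.

A Pareto improvement of a core stable partition is again core stable, so these works already yield Pareto optimal and core stable partitions in games without rings. The difficulty lies in individual stability. A Pareto improvement may create a coalition that an outsider wishes to join, and her move may hurt the agents she leaves. Resolving the indifferences into a common ranking does not settle the matter, since a partition that is efficient and individually stable for that ranking need not be so for the true preferences (Example~\ref{ex:ties}).

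\medskip
\noindent\textbf{Our Contributions}
\medskip

Our first research question (RQ) concerns both the hypothesis and the conclusion of the theorem of \cite{ck}.

\RQ{1}{Is the absence of rings enough to reconcile efficiency with group and individual stability?}

Theorem~\ref{thm:main} shows that it is, and gives more. Every ring-free game has a \emph{veto stable} partition: any individually rational rearrangement that benefits somebody is opposed by an existing coalition in which someone loses and nobody gains. This implies Pareto optimality and the strong individual stability of Aziz and Brandl \cite{ab}, which in turn implies core and individual stability. Veto stability is strictly stronger than all of these together, even in HGCRP (Example~\ref{ex:strict}).

The proof builds on the lexicographic potential of \cite{ck}. The new ingredient is to give each agent her own level in a coalition, in a way that respects her indifferences. The closest earlier concept we know is Dimitrov's semistrict core \cite{dim}, in which a single deviating coalition needs a strict gainer from each coalition it draws on.

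\RQ{2}{Can the guarantee be strengthened further in ring-free games?}

The usual solution concepts forbid certain patterns of gains and losses, which can be taken to have no idle part. By Theorem~\ref{thm:pattern}, such a pattern can be avoided by a Pareto optimal and core stable partition in every ring-free game if and only if veto stability already excludes it.

\RQ{3}{Can some rings be allowed?}

This depends on their surroundings. By Theorem~\ref{thm:ring}, a shortest ring of any game, of even or odd length, can be embedded in a game in which no other coalition lies on a ring and no Pareto optimal partition is individually stable. On the other hand, the individually rational coalitions of a game split canonically into \emph{tiers}. By Theorem~\ref{thm:tiers}, a Pareto optimal and strongly individually stable partition exists if every tier containing a ring is a normal hypergraph. This covers ring-free games, marriage markets with ties, and games on forests. For the last class, Igarashi and Elkind \cite{ie} obtained core and individual stability.

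\RQ{4}{How much of the guarantee remains in an arbitrary hedonic game?}

By Theorem~\ref{thm:approx}, every hedonic game has a Pareto optimal partition that is strongly individually stable up to an additive error equal to the largest strength of a ring. The bound is tight.

\RQ{5}{Can such partitions be computed efficiently?}

For ring-free games given by individually rational coalition lists, a strongly individually stable partition can be found in polynomial time by Theorem~\ref{thm:greedy}. By Theorem~\ref{thm:pairs}, so can a veto stable partition if the listed coalitions have size at most $2$. These results extend the corresponding algorithms of \cite{ck} for HGCRP.

\section{Notation and Preliminaries}
\label{sec:notation}

A hedonic game $\cG=(N,u)$ consists of a set $N$ of $n$ agents and a real utility $u_i(S)$ for each coalition $S\subseteq N$ and each $i\in S$. It is an HGCRP instance if $u_i(S)=U(S)$ for a single function $U$. A \emph{packing} $P$ is a family of pairwise disjoint coalitions, and a \emph{partition} is a packing that covers $N$. We write $P(i)$ for the coalition of $P$ containing $i$, and $u_i(P)=u_i(P(i))$. If $P$ does not cover $i$, we put $u_i(P)=-\infty$.

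A coalition $S$ is \emph{individually rational} (IR) if $u_i(S)\ge u_i(\{i\})$ for all $i\in S$. We denote the family of IR coalitions by $\cL$, and call a partition IR if it is contained in $\cL$. Coalitions that are not allowed to form are modeled as not being IR.

\medskip

There is a \emph{step} from $S\in\cL$ to $T\in\cL$ if $u_i(T)>u_i(S)$ for some $i\in S\cap T$. Its \emph{gain} is the maximum of $u_i(T)-u_i(S)$ over $i\in S\cap T$. A \emph{ring} is a cyclic sequence $S_1,\dots,S_k$ in $\cL$, with $k\ge2$ and indices modulo $k$, such that there is a step from each $S_t$ to $S_{t+1}$. Its \emph{strength} is the smallest gain of these steps, which is positive. A game, or a subfamily of $\cL$, is \emph{ring-free} if it contains no ring. No step enters a singleton, so singletons lie on no ring.

If $u_i(S)=f_i(U(S))$ for nondecreasing functions $f_i$, then $U$ increases along every step, so the game is ring-free. In particular, every HGCRP instance is ring-free.

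\medskip

In a move from a partition $\pi$ to a partition $\sigma$, agent $i$ is a \emph{winner} if $u_i(\sigma)>u_i(\pi)$ and a \emph{loser} if $u_i(\sigma)<u_i(\pi)$. The partition $\pi$ is
\begin{itemize}
\item[--] \emph{Pareto optimal} if no move from $\pi$ has a winner and no loser;
\item[--] \emph{core stable} if no coalition $S$ \emph{blocks} it, where blocking means $u_i(S)>u_i(\pi)$ for all $i\in S$;
\item[--] \emph{individually stable} if no agent strictly gains by joining some $A\in\pi\cup\{\emptyset\}$ without hurting a member of $A$.
\end{itemize}

A \emph{group deviation} from $\pi$ consists of a nonempty set $M$ of \emph{movers} and a packing $Q$ covering $M$, such that every $T\in Q$ satisfies the following.
\begin{itemize}
\item[--] $T$ meets $M$, and $T\setminus M$ is empty or equals $A\setminus M$ for some $A\in\pi$.
\item[--] $u_i(T)\ge u_i(\pi)$ for all $i\in T$, with strict inequality for the movers.
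\end{itemize}
The first condition gives, for $A\in\pi$ and $T\in Q$,
\begin{equation}\label{eq:stay}
A\cap(T\setminus M)\ne\emptyset\quad\Longrightarrow\quad A\setminus M\subseteq T .
\end{equation}
A partition without group deviations is \emph{strongly individually stable} \cite{ab}. It is then core stable (take $M=S$ and $Q=\{S\}$) and individually stable (take $|M|=1$). Core stable partitions and individually stable partitions are IR.

\medskip

We now define the central concept of this paper. A coalition $A\in\pi$ \emph{vetoes} a move from $\pi$ if it contains a loser and no winner. A move between IR partitions is \emph{unopposed} if it has a winner and no coalition vetoes it. An IR partition is \emph{veto stable} if there is no unopposed move from it.

The following examples compare our hypothesis and conclusion with those of \cite{ck}.

\begin{example}\label{ex:cap}
Let $N=\{1,2,3\}$. The coalitions $\{1,3\}$, $\{1,2\}$ and $\{2,3\}$ earn $2$, $4$ and $4$, and all others earn nothing. Earnings are shared equally, except that agent $3$ is paid at most $1$ and her partner keeps the rest. Let $U$ be $1$, $2$ and $3$ on these coalitions and $0$ elsewhere. Then $u_1=U$, $u_2=U$ and $u_3=\min\{U,1\}$, so the game is ring-free. No common ranking represents these preferences: agents $1$ and $2$ force $\{1,3\}$ below $\{1,2\}$ below $\{2,3\}$, while agent $3$ is indifferent between the first and the last.
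\end{example}

\begin{example}\label{ex:ties}
Let $N=\{1,2\}$. Agent $1$ is indifferent between $\{1\}$ and $N$, and agent $2$ strictly prefers $N$ to $\{2\}$. The ranking $U(\{1\})>U(N)>U(\{2\})$ respects all strict preferences. The only core stable partition for $U$ is $\{\{1\},\{2\}\}$, which is neither Pareto optimal nor individually stable in the true game.
\end{example}

\begin{example}\label{ex:strict}
Consider the HGCRP instance on $\{1,2,3,4\}$ with $U(\{1\})=U(\{2\})=U(\{1,2,3\})=2$, $U(\{3,4\})=1$, and $U=0$ elsewhere. In $\pi=\{\{1\},\{2\},\{3,4\}\}$, only agent $3$ can gain, and only in $\{1,2,3\}$. Forming this coalition hurts agent $4$, and it is not a group deviation because agents $1$ and $2$ come from different coalitions. So $\pi$ is Pareto optimal and strongly individually stable. It is not veto stable, since the move to $\{\{1,2,3\},\{4\}\}$ is unopposed.
\end{example}

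\section{Veto Stable Partitions}
\label{sec:main}

In this section we prove our main result. We replace the utilities by weights under which a single winner outweighs the whole coalition she comes from, and we use the total weight as a potential. The last assertion of the theorem parallels the link between rings and cycles of blocking moves that Bonifacio et al.\ \cite{bin} study for strict preferences.

\begin{theorem}\label{thm:main}
Every ring-free hedonic game has a veto stable partition. Every veto stable partition is Pareto optimal and strongly individually stable, and hence core stable and individually stable. Moreover, a game is ring-free if and only if it has no infinite sequence of unopposed moves.
\end{theorem}

\begin{proof}
We state the first two lemmas with a parameter $\varepsilon$ for later use. For $\varepsilon=0$, the hypothesis of the first says that $\cK$ is ring-free.

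\begin{lemma}\label{lem:weights}
Let $\cK\subseteq\cL$ and $\varepsilon\ge0$, and suppose that every ring in $\cK$ has strength at most $\varepsilon$. Then there are positive integers $w_i(S)$, for $i\in S\in\cK$, such that for all $S,T\in\cK$ and $i\in S\cap T$,
\begin{align}
u_i(T)\ge u_i(S)&\quad\Longrightarrow\quad w_i(T)\ge w_i(S),\label{eq:w1}\\
u_i(T)>u_i(S)+\varepsilon&\quad\Longrightarrow\quad w_i(T)>\sum_{j\in S}w_j(S).\label{eq:w2}
\end{align}
\end{lemma}

\begin{proof}
The steps with gain greater than $\varepsilon$ form an acyclic digraph on $\cK$. Choose a numbering $\nu:\cK\to\{1,\dots,|\cK|\}$ that strictly increases along them. Define the \emph{level} and the weight of $i$ in $S$ by
\[
\ell_i(S)=\min\{\nu(R): i\in R\in\cK,\ u_i(R)\ge u_i(S)\},\qquad w_i(S)=(n+1)^{\ell_i(S)} .
\]
If $u_i(T)\ge u_i(S)$, then $\ell_i(T)$ is a minimum over a subset of the coalitions used for $\ell_i(S)$. This gives \eqref{eq:w1}.

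Now let $u_i(T)>u_i(S)+\varepsilon$. Every $R$ used for $\ell_i(T)$ satisfies $u_i(R)>u_i(S)+\varepsilon$, and so $\nu(R)>\nu(S)$. Hence $\ell_i(T)\ge\nu(S)+1$. On the other hand, taking $R=S$ shows that $\ell_j(S)\le\nu(S)$ for every $j\in S$. Therefore
\[
w_i(T)\ge(n+1)^{\nu(S)+1}>n(n+1)^{\nu(S)}\ge\sum_{j\in S}w_j(S).\qedhere
\]
\end{proof}

Given such weights for $\cK=\cL$, define $\Phi(\pi)=\sum_{i\in N}w_i(\pi(i))$ for each IR partition $\pi$.

\begin{lemma}\label{lem:potential}
Consider a move between IR partitions $\pi$ and $\sigma$ in which some agent gains more than $\varepsilon$. If every coalition of $\pi$ contains such an agent or contains no loser, then $\Phi(\sigma)>\Phi(\pi)$.
\end{lemma}

\begin{proof}
For $A\in\pi$, compare $\sum_{i\in A}w_i(\sigma(i))$ with $\sum_{i\in A}w_i(A)$. If $A$ contains no loser, the first sum is at least the second by \eqref{eq:w1}. If a member of $A$ gains more than $\varepsilon$, her term alone exceeds the second sum by \eqref{eq:w2}. The latter case occurs at least once. Summing over $A\in\pi$ proves the claim.
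\end{proof}

\begin{lemma}\label{lem:group}
Let $(M,Q)$ be a group deviation from an IR partition $\pi$ of any game. Then there is an IR partition $\sigma\supseteq Q$ such that, in the move from $\pi$ to $\sigma$, every coalition of $\pi$ contains a mover or contains no loser.
\end{lemma}

\begin{proof}
The coalitions of $Q$ are IR, since their members are at least as well off as in $\pi$. Let $\sigma$ consist of $Q$, the coalitions of $\pi$ that meet no coalition of $Q$, and singletons for the remaining agents. If $A\in\pi$ contains no mover, then by \eqref{eq:stay} it either belongs to $\sigma$ or lies inside some $T\in Q$. In both cases it contains no loser.
\end{proof}

We can now prove the three assertions.
\begin{itemize}
\item[--] In a ring-free game, every unopposed move increases $\Phi$, by Lemmas~\ref{lem:weights} and~\ref{lem:potential} with $\varepsilon=0$. The set of IR partitions is finite, and it contains the partition into singletons. So every sequence of unopposed moves is finite, and an IR partition maximizing $\Phi$ is veto stable.
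\item[--] Let $\pi$ be veto stable. A partition that Pareto dominates $\pi$ would be IR, and the move to it would be unopposed. A group deviation would give an unopposed move by Lemma~\ref{lem:group}, since movers are winners. So neither exists.
\item[--] Suppose that $S_1,\dots,S_k$ is a ring, and let $\pi_t$ consist of $S_t$ and singletons. In the move from $\pi_t$ to $\pi_{t+1}$, the coalition $S_t$ contains a winner. No singleton contains a loser, because $\pi_{t+1}$ is IR. These moves are therefore unopposed, and they can be repeated forever.\qedhere
\end{itemize}
\end{proof}

Theorem~\ref{thm:main} applies to many partnerships with unequal shares. A \emph{sharing rule} $F$ divides any output $E\ge0$ of any coalition $S$ into nonnegative shares $F_i(S,E)$. It satisfies \emph{solidarity} if $F_i(S,E)>F_i(S',E')$ implies $F_j(S,E)\ge F_j(S',E')$ whenever $i,j\in S\subseteq S'$.

Alcalde-Unzu et al.\ \cite[Theorem~1]{agim} prove that, under solidarity, the game $u_i(S)=F_i(S,E_S)$ is \emph{non-circular} for every choice of outputs $E_S$. This means two things. First, no two agents have opposite strict preferences between two coalitions containing both. Second, there is no cyclic sequence of three or more coalitions in which the common members of consecutive coalitions all weakly prefer the later one, at least one of them strictly. The first property excludes rings of length $2$, and it turns any longer ring into a sequence excluded by the second. We obtain the following.

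\begin{corollary}
If coalitions divide their outputs by a sharing rule satisfying solidarity, then a veto stable partition exists. In particular, some partition is Pareto optimal, core stable and individually stable.
\end{corollary}

\section{Optimality of the Guarantee}
\label{sec:pattern}

To ask whether veto stability can be strengthened, we need a common language for solution concepts. A \emph{pattern} $(\alpha,\beta,s)$ consists of two partitions $\alpha,\beta$ of a nonempty finite set $Z$ and a sign $s(i)\in\{+,0,-\}$ for each $i\in Z$. It \emph{occurs} at a partition $\pi$ of a game if, after renaming agents, $\alpha\subseteq\pi$ and $u_i(\beta(i))-u_i(\alpha(i))$ has sign $s(i)$ for all $i\in Z$.

An \emph{idle part} is a nonempty set of agents of sign $0$ that is both a union of coalitions of $\alpha$ and a union of coalitions of $\beta$. It describes a separate rearrangement that matters to nobody. A pattern is \emph{reduced} if it has no idle part. Pareto optimality and core, strict core, Nash, individual and strong individual stability are each defined by forbidding a set of reduced patterns, since idle parts can be dropped from a violation.

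\begin{theorem}\label{thm:pattern}
For every reduced pattern, the following are equivalent.
\begin{itemize}
\item[(a)] Every ring-free game has a Pareto optimal and core stable partition at which the pattern does not occur.
\item[(b)] The pattern occurs at no veto stable partition of any game.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} shows that (b) implies (a). Conversely, suppose that a reduced pattern $(\alpha,\beta,s)$ occurs at a veto stable partition $\pi$. We build a ring-free game in which it occurs at every Pareto optimal and core stable partition.

Note that $\alpha\cap\beta=\emptyset$, since a common coalition would be an idle part. Let $\beta^+$ consist of the coalitions of $\beta$ with no member of sign $-$. Call agent $i$ \emph{active in} $V\subseteq Z$ if $\beta(i)\in\beta^+$ and $\beta(i)\subseteq V$.

\begin{lemma}\label{lem:order}
The coalitions of $\alpha$ can be ordered as $A_1,\dots,A_r$ so that, with $V_t=A_t\cup\dots\cup A_r$,
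\begin{itemize}
\item[(i)] every member of $A_t$ who is active in $V_t$ has sign $0$, and
\item[(ii)] some member $b_t$ of $A_t$ is not active in $V_t$.
\end{itemize}
\end{lemma}

\begin{proof}
We choose the coalitions one at a time. Let $V\ne\emptyset$ be the union of those not yet chosen, and suppose that none of them can be next. Then each has an active member of sign $+$ or has only active members.

In $\pi$, replace the coalitions inside $V$ by the coalitions of $\beta^+$ inside $V$, leaving the other agents of $V$ alone. The result is IR. Every coalition of $\pi$ contains a winner or contains no loser, so this move is not vetoed. Since $\pi$ is veto stable, the move has no winner, and so no active agent has sign $+$. Hence all agents of $V$ are active and have sign $0$. This makes $V$ an idle part, a contradiction.
\end{proof}

\paragraph{The Game.}
The \emph{stage} of a coalition meeting $Z$ is the least $t$ such that it meets $A_t$. By Lemma~\ref{lem:order}, a coalition of $\beta^+$ of stage $t$ avoids $b_t$, and its members in $A_t$ have sign $0$. Call it \emph{inner} if it lies inside $A_t$, and \emph{crossing} otherwise.

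Call $t$ \emph{contested} if there is a crossing coalition of stage $t$. For each contested $t$, add to $Z$ a new agent $z_t$, and define two coalitions of stage $t$:
\begin{align*}
B_t&=\{i\in A_t:\beta(i)\text{ is not an inner coalition}\},\\
C_t&=\{z_t,b_t\}\cup\{i\in V_{t+1}:\beta(i)\text{ is a crossing coalition of stage }t\}.
\end{align*}
Both contain $b_t$ and meet every crossing coalition of stage $t$. In particular, $|B_t|\ge2$ and $B_t\notin\beta$. So the following rules do not conflict.
\begin{itemize}
\item[--] Each original agent $i$ gets $3$ in $\alpha(i)$. In $\beta(i)$, she gets $4$ if $s(i)=+$ and $3$ if $s(i)=0$.
\item[--] If $B_t\ne A_t$, then in $B_t$ agent $b_t$ gets $2$ and the other members get $3$.
\item[--] In $C_t$, agents $b_t$ and $z_t$ get $1$ and the other members get $5$.
\item[--] Every utility not yet specified is $0$ in a singleton and $-1$ in a larger coalition.
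\end{itemize}
The pattern occurs at every partition containing $\alpha$. Every IR coalition is a singleton, a coalition of $\beta^+$, or one of the $A_t,B_t,C_t$. Call the non-singletons in this list \emph{candidates}.

\paragraph{Absence of Rings.}
A ring consists of candidates. Each $z_t$ lies in only one candidate. An agent $i\in A_t$ gets at most $3$ in her candidates of stage $t$. If she has other candidates, they are $\beta(i)$ and $C_{t'}$, both of the same stage $t'<t$, and she gets at least $3$ in both. So no step between candidates increases the stage, and a ring must stay within one stage $t$.

The agents of $A_t\setminus\{b_t\}$ get $3$ in all their candidates of stage $t$. Within this stage, an agent of $V_{t+1}$ yields only a step from a crossing coalition to $C_t$. Agent $b_t$ yields only steps that go forward in the order $C_t,B_t,A_t$. These steps form no cycle, so the game is ring-free.

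\paragraph{Occurrence of the Pattern.}
Let $\tau$ be Pareto optimal and core stable, and hence IR. Suppose that $\alpha\not\subseteq\tau$, and take the least $t$ with $A_t\notin\tau$. All coalitions of $\tau$ that meet $A_t$ have stage $t$. Hence $\tau(b_t)$ is $\{b_t\}$, $C_t$ or $B_t$, and $b_t$ gets $0$, $1$ or $2$, respectively.

Suppose that $t$ is contested and $B_t\notin\tau$.
\begin{itemize}
\item[--] If $C_t\notin\tau$, then $b_t$ and $z_t$ get $0$ and the other members of $C_t$ get at most $4$. So $C_t$ blocks $\tau$.
\item[--] If $C_t\in\tau$, then $\tau$ contains no crossing coalition of stage $t$. So each agent of $B_t\setminus\{b_t\}$ is alone. She gets $0$, since her singleton is neither $A_t$ nor an inner coalition. As $b_t$ gets $1$, the coalition $B_t$ blocks $\tau$.
\end{itemize}
Thus $B_t\in\tau$ if $t$ is contested, which excludes $C_t$ and the crossing coalitions of stage $t$ from $\tau$. Whether or not $t$ is contested, it follows that $A_t$ is a union of coalitions of $\tau$. In these coalitions everyone gets at most $3$, and $b_t$ gets at most $2$. Merging them into $A_t$ is a Pareto improvement, a contradiction. Hence $\alpha\subseteq\tau$, and the pattern occurs at $\tau$.
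\end{proof}

\section{Games with Rings}
\label{sec:rings}

We now turn to the hypothesis of Theorem~\ref{thm:main}. One might hope to allow some rings, such as the even rings that appear in marriage markets. We first show that no shortest ring can be allowed unconditionally, even if core stability is given up.

\begin{theorem}\label{thm:ring}
Let $S_1,\dots,S_k$ be a shortest ring of some game. There is a game on $S_1\cup\dots\cup S_k$ and one additional agent in which these coalitions keep their utilities and form a ring, no other coalition lies on a ring, and no partition is both Pareto optimal and individually stable.
\end{theorem}

\begin{proof}
The coalitions of a shortest ring are distinct. For each $t$, choose a \emph{pivot} $h_t\in S_t\cap S_{t+1}$ who strictly prefers $S_{t+1}$ to $S_t$.

Suppose that $h_t\in S_q$ for some $q\notin\{t,t+1\}$. If she strictly prefers $S_q$ to $S_t$, then $S_q,S_{q+1},\dots,S_t$ is a shorter ring. Otherwise she strictly prefers $S_{t+1}$ to $S_q$, and $S_{t+1},\dots,S_q$ is a shorter ring. So $h_t$ lies only in $S_t$ and $S_{t+1}$. It follows that the pivots are distinct when $k\ge3$, and for $k=2$ they are distinct because their preferences are opposite. Writing $H$ for the set of pivots, we have $S_t\cap H=\{h_{t-1},h_t\}$.

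Add an agent $d$, and let $c$ be smaller than every utility in $S_1,\dots,S_k$. Define the remaining utilities as follows.
\begin{itemize}
\item[--] Every agent gets $c$ when alone.
\item[--] For each proper subset $J$ of $H$, in the coalition $D_J=\{d\}\cup J$, agent $d$ gets $c$ and each $h_t\in J$ gets $u_{h_t}(S_{t+1})$.
\item[--] In every other coalition, all members get $c-1$.
\end{itemize}
The IR coalitions are the singletons, the $S_t$ and the $D_J$. All members of $D_J$ get their maximum utility, so no step leaves $D_J$. Hence only the $S_t$ lie on a ring.

Let $\pi$ be individually stable. It is IR, so it contains some $D_J$. Suppose that $|J|\le k-2$. Then some pivot outside $J$ gets less than her maximum: take $h_t$ if some $S_t$ is in $\pi$, and any pivot outside $J$ otherwise. She gains by joining $D_J$, and no member of $D_J$ is hurt. This contradicts individual stability.

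Thus $J=H\setminus\{h_t\}$ for some $t$. Every ring coalition contains two pivots, so all agents outside $D_J$ are alone. Now form $S_t$ and $D_{J\setminus\{h_{t-1}\}}$. Nobody loses and $h_t$ gains, so $\pi$ is not Pareto optimal.
\end{proof}

Rings can nevertheless be tolerated in suitable surroundings. Draw an arc from $S\in\cL$ to $T\in\cL$ whenever $u_i(T)\ge u_i(S)$ for some $i\in S\cap T$. The \emph{tiers} of the game are the strongly connected components of this digraph. Every ring lies within one tier. Order the tiers as $\cK_1,\dots,\cK_r$ so that arcs between different tiers point to smaller indices. Then
\begin{equation}\label{eq:tiers}
S\in\cK_a,\quad T\in\cK_b,\quad a<b,\quad i\in S\cap T\quad\Longrightarrow\quad u_i(S)>u_i(T).
\end{equation}

A family $\cK$ of coalitions, viewed as a hypergraph, is \emph{normal} if the polytope
\[
\Big\{x\in\mathbb{R}_{\ge0}^{\cK}:\ \sum_{S\ni i}x_S\le1\text{ for all }i\Big\}
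\]
has only integral vertices \cite{lov}. Standard examples are the edges and singletons of a bipartite graph, and the connected vertex sets of a forest. Subfamilies of a normal family are normal, since they correspond to faces. Adding parallel copies of hyperedges also preserves normality, since a vertex of the enlarged polytope uses at most one copy of each hyperedge. We use the following consequence of Scarf's lemma.\footnote{Parallel hyperedges cause no difficulty. Giving each hyperedge a private vertex makes them distinct, and changes neither the polytope nor the conclusion.}

\begin{theorem}[Aharoni and Fleiner \cite{af}; Bir\'o and Fleiner \cite{bf}]\label{thm:scarf}
Suppose that each vertex of a finite normal hypergraph strictly ranks the hyperedges containing it. Then there is a set $\mu$ of disjoint hyperedges such that every hyperedge $e$ contains a vertex that is covered by $\mu$ and ranks its hyperedge in $\mu$ at least as high as $e$.
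\end{theorem}

Applied directly to $\cL$, this result gives core stability. To obtain more, we break ties by artificial payments. Domani\c{c}, Lam and Plaxton \cite{dlp} use transfers for a similar purpose in marriage markets with ties.

\begin{theorem}\label{thm:tiers}
If every tier that contains a ring is normal, then the game has a Pareto optimal and strongly individually stable partition.
\end{theorem}

\begin{proof}
Let $P,Q\subseteq\cK$ be packings, and let $X$ be the set of agents covered by $Q$. Call $Q$ a \emph{tidy deviation from $P$ in $\cK$} if
\begin{itemize}
\item[--] $u_i(Q)\ge u_i(P)$ for all $i\in X$, with at least one strict inequality, and
\item[--] $P(i)\subseteq X$ for every \emph{indifferent} $i\in X$, that is, every $i\in X$ with $u_i(Q)=u_i(P)$.
\end{itemize}
A Pareto improvement of an IR partition is a tidy deviation in $\cL$. By \eqref{eq:stay}, so is the packing of a group deviation. It therefore suffices to find an IR partition with no tidy deviation in $\cL$.

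\begin{lemma}\label{lem:tidy}
If $\cK\subseteq\cL$ is ring-free or normal, then some packing $P\subseteq\cK$ has no tidy deviation in $\cK$.
\end{lemma}

\begin{proof}
First let $\cK$ be ring-free. Take the weights of Lemma~\ref{lem:weights} with $\varepsilon=0$, and let $P$ maximize the total weight of the covered agents. Given a tidy deviation $Q$, replace the coalitions of $P$ that meet $X$ by $Q$. If a replaced coalition contains a strict gainer, its members' total weight increases by \eqref{eq:w2}. Otherwise it lies inside $X$, and its members keep their weights by \eqref{eq:w1}. Newly covered agents add positive weight. Since some agent strictly gains, the total weight increases, a contradiction.

Now let $\cK$ be normal. For $i\in S\in\cK$, put
\[
v_i(S)=n\cdot|\{R\in\cK: i\in R,\ u_i(R)\le u_i(S)\}|,\qquad v(S)=\sum_{i\in S}v_i(S).
\]
A \emph{contract} is a pair $(S,q)$, where $S\in\cK$ and $q$ divides $v(S)$ into nonnegative integer payments to the members of $S$. Regard it as a copy of the hyperedge $S$. Agent $i$ ranks her contracts first by $u_i(S)$, then by $q_i$, and then arbitrarily. Take $\mu$ from Theorem~\ref{thm:scarf}. Let $P$ be its packing, and let $p_i$ be the payment to a covered agent $i$. Write $v_i(P)=v_i(P(i))$, with $v_i(P)=0$ if $i$ is uncovered.

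Suppose that $Q$ is a tidy deviation from $P$, and let $I\subseteq X$ be the set of indifferent agents. For every $T\in Q$ we have
\[
v(T)<\sum_{i\in T\cap I}(p_i+1).
\]
Otherwise some contract on $T$ pays each $i\in T\cap I$ more than $p_i$. Every covered member of $T$ would rank it above her contract in $\mu$, contrary to Theorem~\ref{thm:scarf}.

The coalitions of $P$ that meet $I$ lie inside $X$, and each of them, say $A$, pays out exactly $v(A)$. Hence $\sum_{i\in I}p_i\le\sum_{i\in X}v_i(P)$. Summing over $T\in Q$ gives
\[
\sum_{i\in X}v_i(Q(i))=\sum_{T\in Q}v(T)<n+\sum_{i\in X}v_i(P).
\]
But $v_i(Q(i))\ge v_i(P)$ for all $i\in X$, and for a strict gainer the difference is at least $n$. This is a contradiction.
\end{proof}

For $a=1,\dots,r$, let $\cK'_a$ consist of the coalitions of $\cK_a$ that avoid the agents covered by $P_1,\dots,P_{a-1}$. This family is ring-free or normal, so Lemma~\ref{lem:tidy} gives a packing $P_a$ with no tidy deviation in $\cK'_a$. Let $\pi=P_1\cup\dots\cup P_r$. If an agent $i$ were uncovered, then $\{\{i\}\}$ would be a tidy deviation from $P_a$ in $\cK'_a$, where $\cK_a$ is the tier of $\{i\}$. So $\pi$ is an IR partition.

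Suppose that $\pi$ has a tidy deviation $Q$ in $\cL$, and choose one with the fewest coalitions. Let $a$ be least such that $Q_a=Q\cap\cK_a$ is nonempty. Let $X$ and $X_a$ be the sets covered by $Q$ and $Q_a$. By \eqref{eq:tiers}, for $i\in X$ the tier of $\pi(i)$ does not precede the tier of $Q(i)$. Hence $Q_a\subseteq\cK'_a$, and every agent of $X$ covered by $P_a$ lies in $X_a$.

An agent of $X_a$ not covered by $P_a$ strictly gains relative to $P_a$, and by \eqref{eq:tiers} also relative to $\pi$. So an indifferent $i\in X_a$ has $\pi(i)\in P_a$. Since $\pi(i)\subseteq X$, we get $\pi(i)\subseteq X_a$. Thus $Q_a$ would be a tidy deviation from $P_a$ in $\cK'_a$ if any agent of $X_a$ strictly gained.

All agents of $X_a$ are therefore indifferent, and $X_a$ is a union of coalitions of $\pi$. But then $Q\setminus Q_a$ is a smaller tidy deviation from $\pi$, a contradiction.
\end{proof}

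\begin{corollary}
A Pareto optimal and strongly individually stable partition exists whenever $\cL$ is normal. This includes marriage markets with ties, and games whose IR coalitions are connected sets in a forest on the agents.
\end{corollary}

Veto stability cannot be required in Theorem~\ref{thm:tiers}. Consider a marriage market with two agents on each side, in which everyone strictly prefers being matched and the four pairs form a ring. A core stable partition is a perfect matching, and the move to the other perfect matching has a winner in each pair.

\section{Quantification of Instability}
\label{sec:approx}

We now drop all assumptions on the game. Let $\rho(\cG)$ be the largest strength of a ring of $\cG$, with $\rho(\cG)=0$ if $\cG$ is ring-free.

\begin{theorem}\label{thm:approx}
Every hedonic game $\cG$ has an IR and Pareto optimal partition such that, in every group deviation from it, some mover gains at most $\rho(\cG)$. For every $\rho>0$, there is a game with $\rho(\cG)=\rho$ in which no IR partition satisfies this with a smaller bound.
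\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:weights} with $\cK=\cL$ and $\varepsilon=\rho(\cG)$. Among the IR partitions maximizing $\Phi$, choose $\pi$ with the largest sum of utilities. A Pareto improvement would be IR, would not decrease $\Phi$ by \eqref{eq:w1}, and would increase the sum of utilities. So $\pi$ is Pareto optimal. A group deviation in which every mover gains more than $\rho(\cG)$ would give an IR partition with larger $\Phi$, by Lemmas~\ref{lem:group} and~\ref{lem:potential}.

For tightness, let $N=\{1,2,3\}$, with arithmetic modulo $3$, and put
\[
u_i(\{i,i+1\})=2\rho,\qquad u_i(\{i-1,i\})=\rho,\qquad u_i(\{i\})=0,\qquad u_i(N)=-1 .
\]
The pairs form a ring, and every step between pairs has gain $\rho$. So $\rho(\cG)=\rho$. Every IR partition leaves some agent $i$ alone, and both members of $\{i-1,i\}$ then gain at least $\rho$ by forming this pair.
\end{proof}

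For example, suppose that $|u_i(S)-U(S)|\le\delta$ for all $i\in S\subseteq N$ and a single function $U$. A step with gain greater than $2\delta$ increases $U$, so $\rho(\cG)\le2\delta$. Thus, when an HGCRP instance is perturbed by at most $\delta$, exact Pareto optimality remains compatible with stability against gains above $2\delta$.

\section{Computing Stable Partitions}
\label{sec:alg}

In this section, a game is given by its \emph{individually rational coalition lists} \cite{bal}, that is, by $\cL$ together with the utilities of its coalitions. Topological sorting tests ring-freeness in polynomial time. For a ring-free game it also produces the numbering $\nu$ of Lemma~\ref{lem:weights}, with $\cK=\cL$ and $\varepsilon=0$.

The greedy algorithm of \cite{ck} fixes each coalition once it is chosen. To handle indifferences, we allow chosen coalitions to grow and merge.

\begin{theorem}\label{thm:greedy}
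A strongly individually stable partition of a ring-free game, given by its coalition lists, can be computed in polynomial time.
\end{theorem}

\begin{proof}
We maintain a packing $P$, initially empty. Call $T\in\cL$ \emph{eligible} if
\begin{itemize}
\item[--] $T$ contains an agent not covered by $P$,
\item[--] every coalition of $P$ that meets $T$ is contained in $T$, and
\item[--] $u_i(T)\ge u_i(P)$ for all $i\in T$.
\end{itemize}
In each round, we add to $P$ the eligible coalition with the largest $\nu$ and remove the coalitions it absorbs. The singleton of an uncovered agent is always eligible, and each round covers a new agent. So after at most $n$ rounds we reach an IR partition $\pi$. Throughout, the coalition of an agent only grows and her utility never falls.

Suppose that $(M,Q)$ is a group deviation from $\pi$. Consider the first round in which some mover $j$ is covered. Let $S$ be the coalition chosen in that round, and let $P$ be the packing just before it.

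We claim that $T=Q(j)$ was eligible. It contains the uncovered agent $j$. Its members satisfy $u_i(T)\ge u_i(\pi)\ge u_i(P)$, and in particular $T\in\cL$. Finally, let $C\in P$ meet $T$. Then $C$ contains no mover and lies inside some $A\in\pi$, so \eqref{eq:stay} gives $C\subseteq A\setminus M\subseteq T$. This proves the claim.

Since $u_j(T)>u_j(\pi)\ge u_j(S)$, we have $\nu(T)>\nu(S)$. This contradicts the choice of $S$.
\end{proof}

\begin{theorem}\label{thm:pairs}
A veto stable partition of a ring-free game, given by its coalition lists, can be computed in polynomial time if all IR coalitions have size at most $2$.
\end{theorem}

\begin{proof}
Compute the weights of Lemma~\ref{lem:weights}, each of which has $O(|\cL|\log(n+1))$ bits. Form the graph on $N$ whose edges are the IR pairs, and give the edge $\{i,j\}$ the weight
\[
w_i(\{i,j\})+w_j(\{i,j\})-w_i(\{i\})-w_j(\{j\}).
\]
Matchings correspond to IR partitions, with unmatched agents staying alone. The weight of a matching differs from $\Phi$ of its partition by the constant $\sum_i w_i(\{i\})$. A maximum weight matching, which can be found in polynomial time \cite{edm}, therefore maximizes $\Phi$. Its partition is veto stable by Lemma~\ref{lem:potential}.
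\end{proof}

The bound $2$ cannot be raised unless $\mathbf{P}=\mathbf{NP}$, since finding a Pareto optimal partition is $\mathbf{NP}$-hard already for HGCRP with coalitions of size at most $3$ \cite{ck}.

\section{Conclusion}
\label{sec:conclusion}

We showed that the compatibility of efficiency and stability established in \cite{ck} does not require a common ranking. The absence of rings suffices, and it yields the stronger guarantee of veto stability. No further reduced pattern can be forbidden throughout this class while keeping Pareto optimality and core stability, and no shortest ring can be admitted regardless of its surroundings. In games with rings, Pareto optimality is still compatible with strong individual stability:
\begin{itemize}
\item[--] exactly, when the tiers containing rings are normal, and
\item[--] up to the largest strength of a ring, in general.
\end{itemize}
Theorem~\ref{thm:pattern} concerns the class of all ring-free games. We leave open which additional patterns can be forbidden in the smaller class HGCRP.

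\end{document}
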